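# Online Mirror Descent for Schrödinger Bridges without Log-Sobolev Inequalities: Exact Step Size Conditions and the Minimax Rate

Claude

*Autonomous unpublished manuscript*

## Abstract

Online mirror descent (OMD) stabilizes a Schrödinger bridge (SB) solver by averaging its noisy estimates in the dual space. Han, Kim, Yoo and Zhang (2025) stated a step size criterion and an $O(1/T)$ rate for this method, assuming a uniform log-Sobolev inequality, Lipschitz potentials and unbiased estimates. In this paper, we remove these assumptions and determine the optimal rate. We prove that the KL error of OMD is bounded, on every sample path, by the squared norm of an average of centered vectors in a Hilbert space. The bound needs only that one weighted variance $\mathcal V$ is finite. For estimates with correlation time $\tau$, the expected error is the solver's bias plus at most $\log(1+19\mathcal V\min\{1,\tau/T\})$. This is minimax optimal up to a universal constant for all $\mathcal V$, $\tau$ and $T$, and any weight of smaller order allows arbitrarily slow convergence. We also find the exact leading constant and characterize the step sizes that succeed for all ergodic streams.

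## 1 Introduction

Data-driven SB solvers return estimates $\pi_1^\circ,\pi_2^\circ,\dots$ that keep fluctuating during training. Han et al. (2025) proposed to run OMD on the costs $\mathrm{KL}(\cdot\Vert\pi_t^\circ)$. Their main result, Theorem 1, concerns an ergodic stream whose dual mean $\pi_{\mathcal D}$ equals the true bridge $\pi^\ast$. It states that the expected KL error vanishes if and only if

$$\eta_t\to0\quad\text{and}\quad\sum_t\eta_t=\infty,\tag{S}$$

and that the error is $O(1/T)$ for $\eta_t=2/(t+1)$.

This theorem leaves two difficulties. The first is regularity. A log-Sobolev inequality (LSI) with one constant must hold throughout the model class, and the potentials must be Lipschitz. The latter already fails for Gaussian mixture potentials with varying covariances. The second is dependence. Successive outputs of a solver are correlated, whereas the proof discards a cross term whose expectation is guaranteed to vanish only for conditionally unbiased estimates. We show that ergodicity alone does not suffice for either claim.

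The role of the LSI is to bound a KL divergence by a squared Hilbert norm. We construct such a bound directly from the law of the noise. It holds for every realization, so correlated estimates can then be handled by a covariance computation.

**Table 1.** A comparison of guarantees.

| | Han et al. (2025), Theorem 1 | This paper |
|---|---|---|
| Regularity for convergence | LSI, Lipschitz potentials, log-concave tails, bounded divergences | The dual mean exists |
| Regularity for $O(1/T)$ | The same | One variance, with optimal weight |
| Dependence | Argument needs conditional unbiasedness | Ergodic for convergence; mixing or conditionally unbiased for rates |
| Target | $\pi^\ast=\pi_{\mathcal D}$ | Arbitrary, with an exact bias term |
| Sharpness of the rate | Upper bound | Exact constant and minimax lower bound |

**Our contributions.**

- We give exact step size conditions for dependent streams, with no regularity assumption (§4.1).
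- We prove a pathwise Hilbert space bound on the KL error (§4.2). It yields a finite-time $O(1/T)$ bound and the exact asymptotic constant (§4.3).
- We prove that no algorithm has a better worst-case error beyond a universal factor, and that the weight in our variance condition cannot be reduced (§5).

## 2 Related Work

**MD and Schrödinger bridges.** Léger (2021), Aubin-Frankowski et al. (2022) and Karimi et al. (2024) developed the mirror descent view of Sinkhorn's algorithm. For a fixed KL cost, mirror descent is geometric tempering (Chopin et al., 2024). The online problem studied here is due to Han et al. (2025), which is the closest work.

**Stochastic MD.** Lei and Zhou (2020) proved criterion (S) for independent data and strongly convex mirror maps in finite dimension. Hendrikx (2024) avoids strong convexity of the mirror map by using a variance defined through a supremum over iterates, again for independent data in finite dimension. On spaces of measures, Yao et al. (2023) obtain an $O(\log T/T)$ best-iterate rate for a stochastic KL proximal method, assuming independence and a relative Lipschitz condition. Dependent data are treated by Duchi et al. (2012), Paul and Bhatnagar (2026) and Fort et al. (2026), whose rates concern averaged iterates under norm bounds or Lipschitz conditions on gradients. To our knowledge, none of these results gives a last-iterate KL rate for dependent estimates with unbounded log-densities.

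**Ideas used from elsewhere.** The bias identity in Lemma 1 is the KL bias–variance decomposition (Heskes, 1998; Gupta et al., 2022). Theorem 1 transfers weighted mean ergodic theorems (Blum and Hanson, 1960; Hanson and Pledger, 1969) to the KL divergence. Writing an exponential as a mixture of the functions $(r-u)_+^2$ is standard in work on tail bounds (Bentkus, 2004; Pinelis, 2014). We also use the martingale projections of Hannan (1973), and rare outliers as in lower bounds for mean estimation (Devroye et al., 2016). The new ingredient is the family of centered majorants in Lemma 2.

## 3 General Properties of OMD Iterates

**Notation.** We write $z=(x,y)\in\mathbb R^d\times\mathbb R^d$, $r_+=\max\{r,0\}$ and $h(r)=e^r-1-r$.

**The static SB problem and OMD.** Let $\mathcal R=e^{-\|x-y\|^2/2\varepsilon}\mu\otimes\nu$. The bridge $\pi^\ast$ minimizes $\Omega=\mathrm{KL}(\cdot\Vert\mathcal R)$ over couplings of $\mu$ and $\nu$. An SB model is a probability measure $e^{\varphi\oplus\psi}\mathcal R$. The OMD step for the potential $\Omega$ and the cost $\mathrm{KL}(\cdot\Vert\pi_t^\circ)$, called the dual iteration by Han et al., is

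$$\pi_{t+1}\propto\pi_t^{1-\eta_t}(\pi_t^\circ)^{\eta_t}.\tag{1}$$

A *schedule* is a deterministic sequence $\eta_t\in[0,1]$ with $\eta_1=1$, as in their algorithm. Then $\pi_{T+1}$ is the normalized geometric mean of $\pi_1^\circ,\dots,\pi_T^\circ$ with weights

$$w_{T,t}=\eta_t\prod_{i=t+1}^T(1-\eta_i),\qquad \sum_{t=1}^Tw_{T,t}=1.$$

Put $v_T=\sum_t w_{T,t}^2$. For $\eta_t=1/t$ we have $w_{T,t}=v_T=1/T$. For $\eta_t=2/(t+1)$ we have $w_{T,t}=\frac{2t}{T(T+1)}$ and $v_T=\frac{2(2T+1)}{3T(T+1)}\le\frac4{3T}$.

**The stream of estimates.** The following assumption is in force unless stated otherwise.

**Assumption 1 (Dual mean).** The solver state $(\phi_t)_{t\in\mathbb Z}$ is a stationary process in a standard Borel space. The estimates are probability measures $\pi_t^\circ=e^{\ell(\phi_t,\cdot)}\pi_{\mathcal D}$, where $\pi_{\mathcal D}$ is a probability measure and $\ell$ is real and jointly measurable. For some $\kappa\in\mathbb R$, we have $\mathbb E\,\ell(\phi_0,z)=-\kappa$ for $\pi_{\mathcal D}$-almost every $z$.

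Apart from stationarity, this only says that $\pi_{\mathcal D}\propto\exp(\mathbb E\log\pi_t^\circ)$ exists. Define

$$\xi_t=\ell(\phi_t,\cdot)+\kappa,\qquad\bar\xi_T=\sum_tw_{T,t}\xi_t,\qquad L_T=\mathrm{KL}(\pi_{\mathcal D}\Vert\pi_{T+1}),\qquad\mathcal E_T=\mathbb EL_T.$$

**Lemma 1 (Bias and fluctuation).** *Let $H_T=\int h(\bar\xi_T)\,d\pi_{\mathcal D}$. Then $L_T\le H_T$ and $\mathcal E_T\le\min\{\kappa,\log(1+\mathbb EH_T)\}$. For every probability measure $\pi^\ast$,*

$$\mathbb E\,\mathrm{KL}(\pi^\ast\Vert\pi_{T+1})=\mathrm{KL}(\pi^\ast\Vert\pi_{\mathcal D})+\mathcal E_T.\tag{2}$$

All proofs are in Appendix A. By (2), it suffices to study $\mathcal E_T$, whether or not $\pi^\ast=\pi_{\mathcal D}$.

The convention $\eta_1=1$ is harmless for upper bounds. Without it, Hölder's inequality bounds $L_T$ by $\prod_{t\le T}(1-\eta_t)\,\mathrm{KL}(\pi_{\mathcal D}\Vert\pi_1)$ plus the error for the renormalized weights.

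**The noise level.** Put $m(z)=\mathbb Ee^{\xi_0(z)}\ge1$ and $s^2(z)=\mathbb E\,\xi_0(z)^2$. Thus $s^2$ is the pointwise variance of the estimated log-density.

**Definition 1 (Weighted variance).** Let $\Psi(m)=m/(1+\log m)^2$ and

$$V_t=\int\bigl[h(\xi_t)+\Psi(m)\xi_t^2\bigr]d\pi_{\mathcal D},\qquad\mathcal V=\mathbb EV_t=e^\kappa-1+\int\Psi(m)s^2\,d\pi_{\mathcal D}.$$

**Remark 1 (When $\mathcal V$ is finite).** The proof of Han et al. uses the Lipschitz condition for differences of potentials, and we read it in this way. Their hypotheses then make $\ell(\phi_t,\cdot)$ Lipschitz with a fixed constant $K$ and give $\pi_{\mathcal D}$ Gaussian tails. Normalization forces $|\ell(\phi_t,0)|\le\log\int e^{K\|z\|}d\pi_{\mathcal D}$. Hence $|\xi_t(z)|\le C+K\|z\|$, and $V_t$ is bounded by a constant.

Much less is needed. Since $\Psi(m)\le m$ and $m\,\pi_{\mathcal D}=e^\kappa\,\mathbb E\pi_0^\circ$, it suffices that $\mathbb E\int s^2d\pi_0^\circ<\infty$. For example, take the Gaussian mixture models of Korotin et al. (2024), with nondegenerate parameters in a compact set. Then $s^2(z)\le C(1+\|z\|^4)$, so $\mathcal V<\infty$ whenever $\mu$ has a finite fourth moment.

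## 4 Learning Schrödinger Bridges from Dependent Estimates

### 4.1 Step size conditions

Call the stream *tail trivial* if $\bigcap_n\sigma(\phi_t:t\ge n)$ is trivial. Independent streams and aperiodic positive Harris chains have this property.

**Theorem 1 (Exact step size conditions).**

*(a) Suppose the stream is tail trivial and $\mathbb P(\pi_0^\circ\ne\pi_{\mathcal D})>0$. Then $\mathcal E_T\to0$ if and only if (S) holds.*

*(b) A schedule gives $\mathcal E_T\to0$ for every ergodic stream if and only if*

$$\sum_{t=1}^Tw_{T,t}\zeta^t\to0\quad\text{for all }\zeta\in\mathbb C\text{ with }|\zeta|=1,\ \zeta\ne1.\tag{F}$$

*(c) Condition (F) implies (S). The converse holds if $\sum_t|\eta_{t+1}-\eta_t|<\infty$, in particular for monotone schedules.*

Some restriction on the stream or the schedule is needed for (S) to suffice.

**Proposition 1 (Ergodicity is insufficient).** *There are ergodic streams of uniformly bounded translates of a Gaussian bridge $\pi^\ast=\pi_{\mathcal D}$ with the following properties.*

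*(a) For one stream, $L_T\to1/8$ under a schedule satisfying (S) and $\sum_t\eta_t^2<\infty$.*

*(b) For each $\gamma\in(0,1)$, another stream has $\mathcal E_T\ge T^{-\gamma}/4$ for all $T$ and all schedules.*

These models share one LSI constant, and their potentials differ by affine functions of bounded slope. Both failures persist if the errors are averaged over time. So Theorem 1 of Han et al. needs a dependence hypothesis stronger than ergodicity.

### 4.2 A Hilbert space bound on the KL error

The next theorem replaces the LSI.

**Theorem 2 (Hilbert space domination).** *Suppose $\mathcal V<\infty$. There is a map $\Phi$ from solver states to a separable Hilbert space, depending only on $\pi_{\mathcal D}$, $\ell$ and the law of $\phi_0$, such that $\Phi_t=\Phi(\phi_t)$ satisfies*

$$\mathbb E\Phi_t=0,\qquad\mathbb E\|\Phi_t\|^2\le14\mathcal V,\qquad\|\Phi_t\|^2\le14V_t+2\mathcal V.$$

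*Almost surely, for all schedules and all $T$,*

$$\mathrm{KL}(\pi_{\mathcal D}\Vert\pi_{T+1})\le H_T\le\Bigl\|\sum_{t=1}^Tw_{T,t}\Phi_t\Bigr\|^2.\tag{3}$$

*Sketch of Proof.* The function $h(r)$ is at most $r^2/2$ plus a mixture of the functions $(r-u)_+^2$. For each level $u>0$, the variable $\xi_t(z)-u$ has negative mean. We shrink its negative part until the mean is zero. The result is a centered majorant of $\xi_t(z)-u$ whose variance decays quickly in $u$. These majorants, indexed by $(z,u)$, are the coordinates of $\Phi_t$. The full proof is in Appendix A.4.

### 4.3 Convergence rates

Let $\mathcal F_t=\sigma(\phi_i:i\le t)$. Let $\rho_k$ be the least constant such that $\|\mathbb E[g(\phi_k)\mid\mathcal F_0]\|_2\le\rho_k\|g(\phi_0)\|_2$ for all centered square-integrable $g$. The *correlation time* is $\tau=1+2\sum_{k\ge1}\rho_k$.

Independent streams have $\tau=1$. A Markov chain whose transition operator has norm at most $1-\gamma$ on centered $L^2$ functions has $\tau\le2/\gamma$.

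**Theorem 3 (Rate and exact constant).** *Suppose $\mathcal V<\infty$ and $\tau<\infty$.*

*(a) Every schedule satisfies $\mathcal E_T\le\log(1+14\tau\mathcal Vv_T)$. For $\eta_t=2/(t+1)$ or $\eta_t=1/t$, and every $T\ge1$,*

$$\mathbb E\,\mathrm{KL}(\pi^\ast\Vert\pi_{T+1})\le\mathrm{KL}(\pi^\ast\Vert\pi_{\mathcal D})+\log\Bigl(1+19\,\mathcal V\min\Bigl\{1,\frac\tau T\Bigr\}\Bigr).\tag{4}$$

*(b) Let $\Gamma_k=\mathbb E\,\mathrm{Cov}_{\pi_{\mathcal D}}(\xi_0,\xi_k)$ and $\sigma^2=\sum_{k\in\mathbb Z}\Gamma_k$. Under (S),*

$$\mathcal E_T=\frac12\sum_{i,t}w_{T,i}w_{T,t}\Gamma_{t-i}+o(v_T).$$

*In particular, $T\mathcal E_T\to2\sigma^2/3$ for $\eta_t=2/(t+1)$, and $T\mathcal E_T\to\sigma^2/2$ for $\eta_t=1/t$.*

Inequality (3) also covers other forms of dependence.

**Proposition 2 (Mixing and adaptive solvers).**

*(a) Suppose $V_t\le B$ almost surely. Let $\beta_k$ be the total variation distance between the law of $(\phi_0,\phi_k)$ and the product of its marginals. Then $\mathcal E_T\le16B(1+4\sum_{k\ge1}\beta_k)v_T$.*

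*(b) Drop stationarity, and suppose the conditional law of $\pi_t^\circ$ given $\mathcal F_{t-1}$ almost surely has dual mean $\pi_{\mathcal D}$. Define $\xi_t$ and $V_t$ using the values of $\kappa$ and $m$ for this conditional law, and suppose $\mathbb EV_t<\infty$. Then*

$$\mathcal E_T\le\log\Bigl(1+14\sum_tw_{T,t}^2\,\mathbb EV_t\Bigr).$$

*If $V_t\le B$ for all $t$, then $L_T\le32Bv_T\log(2/\delta)$ with probability at least $1-\delta$.*

By Remark 1, part (b) contains the conditionally unbiased case of the $O(1/T)$ rate of Han et al.

## 5 Optimality of the Rate and the Variance Condition

**Theorem 4 (Lower bounds).**

*(a) Let $\bar{\mathcal V}>0$, $\bar\tau\ge1$ and $T\ge1$. Let $\hat\pi$ be any estimator, possibly randomized, that sees only $\pi_1^\circ,\dots,\pi_T^\circ$. There is a stream of SB models with $\pi_{\mathcal D}=\pi^\ast$, $\mathcal V\le\bar{\mathcal V}$ and $\tau\le\bar\tau$ such that*

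$$\mathbb E\,\mathrm{KL}(\pi^\ast\Vert\hat\pi)\ge10^{-4}\log\Bigl(1+\bar{\mathcal V}\min\Bigl\{1,\frac{\bar\tau}T\Bigr\}\Bigr).$$

*(b) Let $\tilde\Psi:[1,\infty)\to[0,\infty)$ be measurable and locally bounded, with $\tilde\Psi(m)=o(m/\log^2m)$ as $m\to\infty$. Let $r_T\to0$. There is an i.i.d. stream of SB models with $\pi_{\mathcal D}=\pi^\ast$,*

$$\mathrm{KL}(\pi^\ast\Vert\pi_t^\circ)\le2\quad\text{and}\quad\int\tilde\Psi(m)s^2\,d\pi^\ast<\infty,$$

*such that $\mathcal E_T\ge r_T$ for all schedules and all large $T$.*

Part (a) matches (4). Thus OMD is minimax optimal in all three parameters without knowing any of them. The choice $\tilde\Psi\equiv1$ in part (b) shows that finite gradient variance at the optimum gives no rate in this problem.

## 6 Conclusion

The convergence of OMD for Schrödinger bridges needs no functional inequality and no smoothness. Existence of the dual mean gives exact step size conditions. One weighted variance then gives the minimax rate and its leading constant for correlated estimates.

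**Limitations.** Like Theorem 1 of Han et al., our results concern the exact update (1) and do not cover its approximation by a mixture of fixed size. The weight $\Psi$ is optimal, but we do not claim that $\mathcal V<\infty$ is necessary for each individual stream. Since $\mathcal V\ge e^\kappa-1$, a good uniform LSI can give a smaller finite-time constant when it is available. The limit in Theorem 3(b) has no such exponential factor.

**Future research.** It would be useful to extend (3) to projected updates and to the reverse divergence $\mathrm{KL}(\pi_{T+1}\Vert\pi_{\mathcal D})$, which governs regret.

## Appendix A. Theoretical Details and Proofs

**Conventions.** Write $\mathbb Q=\mathbb P\otimes\pi_{\mathcal D}$ and abbreviate $w_{T,t}$ to $w_t$. Put

$$J_T=\int\bar\xi_T\,d\pi_{\mathcal D},\qquad Z_T=\int e^{\bar\xi_T}d\pi_{\mathcal D}=1+J_T+H_T.$$

We use two standard facts repeatedly. Convex combinations of identically distributed integrable variables form a uniformly integrable family. Also, $\sum_tw_tw_{t+k}\le v_T$ by Cauchy–Schwarz.

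**A family of examples.** Let $G(dx,dy)=\mathcal N(dx;0,I)\,\mathcal N(dy;x,\varepsilon I)$. Suppose $b(x)$ takes finitely many positive values and $bG$ is a probability measure. On couplings of the marginals of $bG$, the functionals $\Omega$ and $\mathrm{KL}(\cdot\Vert bG)$ differ by a constant. Hence $bG$ is the bridge between its own marginals. A *cell* is a set $C\times\mathbb R^d$. There are disjoint cells with any prescribed $G$-masses of sum at most one.

Under $G$, the variables $N_1=x_1$ and $N_2=(y_1-x_1)/\sqrt\varepsilon$ are independent standard normals. For a centered stationary process $\phi_t$ on the complex unit circle, set

$$\ell(\phi_t,z)=N_1\operatorname{Re}\phi_t+N_2\operatorname{Im}\phi_t-\tfrac12.$$

This gives a stream of SB models that are bounded translates of $\pi_{\mathcal D}=G$, and

$$L_T=\frac12\Bigl|\sum_tw_t\phi_t\Bigr|^2.\tag{5}$$

### A.1 Proof of Lemma 1

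Since $\ell_+\le e^\ell$, we have $\mathbb E_{\mathbb Q}\ell_+\le1$. Together with $\mathbb E\ell(\phi_t,z)=-\kappa$, this gives $\xi_t\in L^1(\mathbb Q)$ and $\mathbb EJ_T=0$. Also $\int e^{\xi_t}d\pi_{\mathcal D}=e^\kappa$, so convexity gives $J_T\le\log Z_T\le\kappa$.

By (1), $\pi_{T+1}=e^{\bar\xi_T}\pi_{\mathcal D}/Z_T$. Therefore

$$L_T=\log Z_T-J_T\le Z_T-1-J_T=H_T,$$

and $\mathcal E_T=\mathbb E\log Z_T\le\min\{\kappa,\log(1+\mathbb EH_T)\}$ by Jensen's inequality.

If $\pi^\ast\not\ll\pi_{\mathcal D}$, both sides of (2) are infinite. Otherwise

$$\log\frac{d\pi^\ast}{d\pi_{T+1}}=\log\frac{d\pi^\ast}{d\pi_{\mathcal D}}-\bar\xi_T+\log Z_T.$$

The negative part of the left side has $\pi^\ast$-integral at most one. We may therefore take the expectation before integrating against $\pi^\ast$, which gives (2). ∎

### A.2 Proof of Theorem 1

**A sufficient condition.** We first show that $\mathcal E_T\to0$ whenever

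$$\sum_tw_tg(\phi_t)\to0\ \text{ in }L^2(\mathbb P)\quad\text{for every bounded centered }g.\tag{6}$$

By approximation, (6) gives convergence in $L^1$ for every integrable centered $g$. Taking $g=\ell(\cdot,z)+\kappa$ shows that $\bar\xi_T\to0$ in $\mathbb Q$-measure. Moreover, $0\le h(\bar\xi_T)\le\sum_tw_th(\xi_t)$. The right side is uniformly integrable, because $\mathbb E_{\mathbb Q}h(\xi_0)=e^\kappa-1$. Hence $\mathbb EH_T\to0$, and Lemma 1 applies.

**Part (a), sufficiency.** Under (S), for each $n$,

$$v_T\le\max_tw_t\le\sup_{t>n}\eta_t+\prod_{t=n+1}^T(1-\eta_t),$$

so $v_T\to0$. Let $g$ be bounded and centered. Tail triviality and reverse martingale convergence give $c_k:=\mathbb E[g(\phi_0)g(\phi_k)]\to0$. Then (6) follows from

$$\mathbb E\Bigl(\sum_tw_tg(\phi_t)\Bigr)^2\le(2n+1)c_0v_T+\sup_{k>n}|c_k|.$$

**Part (a), necessity.** Put $f_t=\xi_t-\int\xi_td\pi_{\mathcal D}$ and $\bar f_T=\sum_tw_tf_t$. Since $\mathbb P(\pi_0^\circ\neq\pi_{\mathcal D})>0$, we have $\|f_0\|_{L^1(\mathbb Q)}>0$. Note that

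$$L_T=\log\Bigl(1+\int h(\bar f_T)\,d\pi_{\mathcal D}\Bigr).$$

If $\mathcal E_T\to0$, then $\bar f_T\to0$ in $\mathbb Q$-measure, and hence in $L^1(\mathbb Q)$ by uniform integrability. The identity $\eta_Tf_T=\bar f_T-(1-\eta_T)\bar f_{T-1}$ now gives $\eta_T\to0$.

Suppose $\sum_t\eta_t<\infty$. Let $n$ be the last index with $\eta_n=1$, and let $w_t^\infty=\eta_t\prod_{i>t}(1-\eta_i)$. Then $w_n^\infty>0$, and letting $T\to\infty$ gives $\sum_{t\ge n}w_t^\infty f_t=0$. So $f_n$ lies in the closed span of $\{f_t:t>n\}$ in $L^1(\mathbb Q)$.

By stationarity, the same is true at every index. By induction, $f_n$ lies in the closed span of $\{f_t:t>N\}$ for every $N$. For each Borel set $C$, the centered variable $\int_Cf_nd\pi_{\mathcal D}$ is thus tail measurable, so it vanishes. This forces $f_n=0$, a contradiction.

**Part (b).** Let $g$ be bounded and centered, and let $\varsigma$ be the spectral measure of $(g(\phi_t))$. Then

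$$\mathbb E\Bigl|\sum_tw_tg(\phi_t)\Bigr|^2=\int\Bigl|\sum_tw_t\zeta^t\Bigr|^2d\varsigma(\zeta).$$

Ergodicity gives $\varsigma(\{1\})=0$. So (F) implies (6) by dominated convergence.

Conversely, fix $\zeta\ne1$ on the unit circle. Let $\phi_0$ have the Haar distribution on the closed group generated by $\zeta$, and put $\phi_t=\zeta^t\phi_0$. This process is stationary, ergodic and centered. By (5), $\mathcal E_T=\frac12|\sum_tw_t\zeta^t|^2$, so (F) is necessary.

**Part (c).** To see that (F) implies (S), apply (b) and then (a) to the stream (5) with independent random signs.

For the converse, put $e_T=\sum_tw_{T,t}\zeta^t-\eta_T\zeta^{T+1}/(\zeta-1)$. Direct calculation gives

$$e_T=(1-\eta_T)e_{T-1}+\frac{\zeta^T}{\zeta-1}\bigl(\eta_{T-1}-\eta_T-\eta_T\eta_{T-1}\bigr).$$

Iterate from time $n$, and use (S) and $\sum_tw_t=1$. This yields

$$\limsup_T|e_T|\le\frac1{|\zeta-1|}\Bigl(\sum_{t>n}|\eta_t-\eta_{t-1}|+\sup_{t\ge n}\eta_t\Bigr).$$

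The right side vanishes as $n\to\infty$, which proves (F). ∎

### A.3 Proof of Proposition 1

Both examples use (5) with $\phi_t\in\{-1,1\}$.

(a) Let $\phi_t=(-1)^t\phi_0$ for a uniform sign $\phi_0$. Put $p_t=2+(-1)^t$ and $\eta_t=p_t/\sum_{i\le t}p_i$. Then $\eta_t$ is of order $1/t$ and $w_t=p_t/\sum_{i\le T}p_i$. Thus $\sum_tw_t(-1)^t\to1/2$, and $L_T\to1/8$.

(b) By Pólya's criterion, there is a centered stationary Gaussian sequence with covariance $(1+|k|)^{-\gamma}$. It is ergodic because its covariance tends to zero. Let $\phi_t$ be its sign. For $|k|<T$, the arcsine formula gives

$$\mathbb E[\phi_0\phi_k]=\frac{\arcsin((1+|k|)^{-\gamma})}{\arcsin1}\ge\frac{T^{-\gamma}}2.$$

Hence $\mathcal E_T\ge T^{-\gamma}/4$. ∎

### A.4 Proof of Theorem 2

Taylor's formula gives, for every real $r$,

$$\frac12\int_0^\infty e^u(r-u)_+^2\,du=h(r_+)-\frac{r_+^2}2\le h(r).\tag{7}$$

Since $h(r)\le r^2/2$ for $r\le0$, it follows that

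$$h(r)\le\frac{r^2}2+\frac12\int_0^\infty e^u(r-u)_+^2\,du.\tag{8}$$

Let $\lambda$ be the measure $\frac12\delta_0+\frac12e^udu$ on $[0,\infty)$.

**Lemma 2 (Centered majorants).** *Let $X$ be a real random variable with $\mathbb EX=0$ and $m=\mathbb Ee^X<\infty$. Put $a_u=\mathbb E(X-u)_+$, $\theta_0=1$, and $\theta_u=a_u/(u+a_u)$ for $u>0$. Define*

$$\chi_u(r)=(r-u)_+-\theta_u(u-r)_+.$$

*Then $\chi_0(r)=r$, $\chi_u(r)\ge r-u$, $\mathbb E\chi_u(X)=0$, and*

$$\int\chi_u(r)^2\,\lambda(du)\le h(r)+2(m-1)+14\Psi(m)r^2.\tag{9}$$

*Proof.* The first two claims follow from $\theta_0=1$ and $\theta_u\le1$. The third follows from $\mathbb E(u-X)_+=u+a_u$.

By Jensen's inequality and (7),

$$\int_0^\infty e^ua_u^2\,du\le2\,\mathbb Eh(X)=2(m-1).\tag{10}$$

The two terms of $\chi_u$ have disjoint supports, and $u\theta_u\le a_u$. Hence

$$\chi_u(r)^2\le(r-u)_+^2+2a_u^2+2\theta_u^2r^2.$$

By (7) and (10), the left side of (9) is at most

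$$h(r)+2(m-1)+r^2\Bigl(\frac12+\int_0^\infty e^u\theta_u^2\,du\Bigr).$$

Let $b=1+\log m$. Use $\theta_u\le1$ for $u\le b/2$, and $\theta_u\le2a_u/b$ for $u>b/2$. By (10), the last bracket is at most $e^{b/2}+8\Psi(m)$. Finally,

$$e^{b/2}/\Psi(m)=b^2e^{1-b/2}\le16/e<6.\qquad∎$$

Since $\int m\,d\pi_{\mathcal D}=e^\kappa$, the lemma applies to $X=\xi_0(z)$ for almost every $z$. Call the resulting functions $\chi_{z,u}$. They are jointly measurable by Fubini's theorem. Define an element of $L^2(\pi_{\mathcal D}\otimes\lambda)$ by

$$\Phi_t(z,u)=\chi_{z,u}(\xi_t(z)).$$

Integrating (9) gives $\|\Phi_t\|^2\le14V_t+2\mathcal V$ and

$$\mathbb E\|\Phi_t\|^2\le\int\bigl[3(m-1)+14\Psi(m)s^2\bigr]d\pi_{\mathcal D}\le14\mathcal V.$$

Each coordinate is centered, so $\mathbb E\Phi_t=0$.

The weights are nonnegative and sum to one. Therefore

$$\bar\xi_T(z)=\sum_tw_t\Phi_t(z,0),\qquad(\bar\xi_T(z)-u)_+\le\Bigl|\sum_tw_t\Phi_t(z,u)\Bigr|.\tag{11}$$

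Insert (11) into (8) with $r=\bar\xi_T(z)$, and integrate against $\pi_{\mathcal D}$. Together with Lemma 1, this proves (3). ∎

### A.5 Proofs of Theorem 3 and Proposition 2

**Theorem 3(a).** Each $\Phi_t(z,u)$ is a centered function of $\phi_t$. By the definition of $\rho_k$,

$$\mathbb E\Bigl(\sum_tw_t\Phi_t(z,u)\Bigr)^2\le\tau v_T\,\mathbb E\Phi_0(z,u)^2.\tag{12}$$

Integrating and using (3) gives $\mathbb EH_T\le14\tau\mathcal Vv_T$. Lemma 1 gives the first claim. Inequality (4) follows from (2), $v_T\le4/(3T)$ and $\mathcal E_T\le\kappa\le\log(1+\mathcal V)$.

**Theorem 3(b).** Recall from A.2 that (S) implies $v_T\to0$.

*Step 1: the family $\bar\xi_T^2/v_T$ is uniformly integrable under $\mathbb Q$.* Since $\Psi\ge e/4$, we have $\xi_0\in L^2(\mathbb Q)$. Let $\mathcal G_t$ be generated by $\mathcal F_t$ and $z$, and put

$$\Delta_{t,k}=\mathbb E_{\mathbb Q}[\xi_t\mid\mathcal G_{t-k}]-\mathbb E_{\mathbb Q}[\xi_t\mid\mathcal G_{t-k-1}].$$

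Then $\|\Delta_{t,k}\|_2\le\rho_k\|\xi_0\|_2$ and $\xi_t=\sum_{k\ge0}\Delta_{t,k}$ in $L^2(\mathbb Q)$. For fixed $k$, these are stationary martingale differences in $t$.

Let $\Delta^M_{t,k}$ be $\Delta_{t,k}\mathbf 1\{|\Delta_{t,k}|\le M\}$ minus its conditional mean given $\mathcal G_{t-k-1}$. Put

$$Y_T=v_T^{-1/2}\sum_{k<n}\sum_tw_t\Delta^M_{t,k}.$$

Orthogonality of martingale differences gives

$$\bigl\|v_T^{-1/2}\bar\xi_T-Y_T\bigr\|_2\le\|\xi_0\|_2\sum_{k\ge n}\rho_k+\sum_{k<n}\bigl\|\Delta_{0,k}\mathbf 1\{|\Delta_{0,k}|>M\}\bigr\|_2.$$

The right side does not depend on $T$, and it can be made arbitrarily small by choosing $n$ and then $M$. For fixed $n$ and $M$, Azuma's inequality gives $\sup_T\|Y_T\|_4<\infty$. This proves the claim. In particular,

$$\mathbb E_{\mathbb Q}\bigl[\bar\xi_T^2\,\mathbf 1\{|\bar\xi_T|>u\}\bigr]=o(v_T)\quad\text{for every }u>0.\tag{13}$$

*Step 2: with $S_T=\frac12\int\bar\xi_T^2d\pi_{\mathcal D}$, we have $\mathbb E|H_T-S_T|=o(v_T)$.* For $r\le0$ we have $|h(r)-r^2/2|\le r^2\min\{1,|r|\}$. By (13), the region $\bar\xi_T\le0$ thus contributes $o(v_T)$. By (7), the remaining region contributes at most

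$$\frac12\int_0^\infty e^u\,\mathbb E_{\mathbb Q}(\bar\xi_T-u)_+^2\,du.$$

After division by $v_T$, the integrand tends to zero by (13). By (11) and (12), it is dominated by $\tau e^u\mathbb E_{\mathbb Q}\Phi_0(\cdot,u)^2$, which is integrable. Dominated convergence proves the claim.

*Step 3: normalization.* By Steps 1 and 2, $S_T/v_T$ and $H_T/v_T$ are uniformly integrable under $\mathbb P$. Also $J_T^2\le2S_T$. Expanding the logarithm gives

$$L_T=\log(1+J_T+H_T)-J_T=S_T-\tfrac12J_T^2+o_{\mathbb P}(v_T).$$

Since $0\le L_T\le H_T$ and $0\le S_T-\frac12J_T^2\le S_T$, the remainder is also $o(v_T)$ in $L^1$. Now $S_T-\frac12J_T^2=\frac12\mathrm{Var}_{\pi_{\mathcal D}}(\bar\xi_T)$, which gives the stated expansion.

Finally, $|\Gamma_k|\le\rho_{|k|}\Gamma_0$. For both named schedules, $\sum_tw_tw_{t+k}/v_T\to1$ for each $k$. Dominated convergence gives $\mathcal E_T/v_T\to\sigma^2/2$. The two limits follow because $Tv_T$ tends to $4/3$ and $1$, respectively. ∎

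**Proposition 2(a).** Theorem 2 gives $\|\Phi_t\|^2\le16B$. The function $\langle\Phi_0,\Phi_k\rangle$ has mean zero under the product of the marginals. Hence $|\mathbb E\langle\Phi_0,\Phi_k\rangle|\le32B\beta_k$. Expanding the square in (3) proves the claim.

**Proposition 2(b).** Construct $\Phi_t$ from a regular conditional law of $\phi_t$ given $\mathcal F_{t-1}$. The relations (11) do not require the same majorants at different times, so (3) still holds. The $\Phi_t$ are martingale differences with $\mathbb E\|\Phi_t\|^2\le14\,\mathbb EV_t$. Thus $\mathbb EH_T\le14\sum_tw_t^2\,\mathbb EV_t$.

Since $|r|\le1+h(r)$, each $\xi_t$ is in $L^1(\mathbb Q)$, and $\mathbb EJ_T=0$. As in Lemma 1, $\mathcal E_T\le\log(1+\mathbb EH_T)$.

For the last claim we use Theorem 3.5 of Pinelis (1994). It states that martingale differences $D_t$ in a separable Hilbert space, with $\|D_t\|\le b_t$ for constants $b_t$, satisfy

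$$\mathbb P\Bigl(\Bigl\|\sum_tD_t\Bigr\|\ge r\Bigr)\le2\exp\Bigl(-\frac{r^2}{2\sum_tb_t^2}\Bigr).$$

Apply this with $D_t=w_t\Phi_t$ and $b_t^2=16Bw_t^2$, and use (3). ∎

### A.6 Proof of Theorem 4

**Part (a).** Set

$$\gamma=\frac2{\bar\tau+1},\qquad p=\frac1{2+2\gamma(T-1)}\ge\frac16\min\Bigl\{1,\frac{\bar\tau}T\Bigr\}.$$

Let $\phi_t\in\{0,1\}$ be the stationary chain that is redrawn from Bernoulli$(p)$ with probability $\gamma$ and otherwise stays in place. Then $\rho_k=(1-\gamma)^k$ and $\tau=\bar\tau$. The event $E=\{\phi_1=\dots=\phi_T=0\}$ has probability at least $1-p-(T-1)\gamma p=1/2$.

Let $A>0$ solve $\frac98A^2e^A=p\bar{\mathcal V}$, and let $N=\lfloor e^A\rfloor+1$. Partition the space into cells $C_1,\dots,C_N$ of equal $G$-mass. Under hypothesis $j$, let

$$\pi_t^\circ\propto\exp\bigl(\phi_t(A/p)\mathbf 1_{C_j}\bigr)G.$$

The dual mean is the bridge $\pi^{(j)}\propto\exp(A\mathbf 1_{C_j})G$.

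*The noise level.* Let $g=\log(d\pi_t^\circ/dG)$ in state $\phi_t=1$. Its range has length $A/p$ and it takes both signs, so $|g|\le A/p$. Thus $s^2=p(1-p)g^2\le A^2/p$.

Next, $e^{-\kappa}=\int e^{pg}dG$, so $\kappa\le A$. Jensen's inequality and Hoeffding's lemma also give

$$\kappa\le-p\int g\,dG\le\frac{A^2}{8p}.$$

Using $\Psi(m)\le m$, we obtain

$$\mathcal V\le\kappa e^\kappa+e^\kappa A^2/p\le\tfrac98A^2e^A/p=\bar{\mathcal V}.$$

*The risk.* On $E$, the observations do not depend on $j$. Since $N^{-1}\sum_j\pi^{(j)}=G$, every probability measure $\pi$ satisfies

$$\frac1N\sum_j\mathrm{KL}(\pi^{(j)}\Vert\pi)=I+\mathrm{KL}(G\Vert\pi)\ge I,\qquad I:=\mathrm{KL}(\pi^{(1)}\Vert G).$$

Hence the risk is at least $I/2$ under some hypothesis.

Put $\alpha=\pi^{(1)}(C_1)=e^A/(e^A+N-1)\ge1/2$. If $A\ge3$, then $I\ge\alpha\log N-\log2\ge A/4$. If $A\le3$, then

$$\alpha-\frac1N=\frac{(N-1)(e^A-1)}{N(e^A+N-1)}\ge\frac{1-e^{-A}}4\ge\frac A{16},$$

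and Pinsker's inequality gives $I\ge A^2/128$.

Since $\frac98A^2\le e^A-1$, we have $\log(1+p\bar{\mathcal V})\le2A$. We also have $\log(1+p\bar{\mathcal V})\le4A^2$. This follows from the previous bound for $A\ge1/2$, and from $\log(1+r)\le r$ for $A\le1/2$. In all cases $I\ge\log(1+p\bar{\mathcal V})/512$. By concavity, the risk is at least

$$\frac1{6144}\log\bigl(1+\bar{\mathcal V}\min\{1,\bar\tau/T\}\bigr).$$

**Part (b).** Let $\delta_j=2^{-j-1}$ for $j\ge1$. Choose positive integers $T_1<T_2<\cdots$ such that $r_T\le\delta_j^2/16$ for all $T\ge T_j$. Put $p_j=1/(2T_{j+1})$.

For numbers $M_j\ge2$ chosen below, take disjoint cells $C_j$ with $G(C_j)=\delta_je^{-M_j}$. Let $I_{j,t}$ be independent Bernoulli$(p_j)$ variables, and define

$$g_t=\sum_jM_j\Bigl(1-\frac{I_{j,t}}{p_j}\Bigr)\mathbf 1_{C_j},\qquad\pi_t^\circ\propto e^{g_t}G.$$

For every convex combination $g$ of the $g_t$, we have $\int e^gdG\in[1/2,3/2]$. Since $\mathbb Eg_t(z)=0$, the dual mean is $G$, and $|\xi_t-g_t|\le\log3$.

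Off the cells, $m$ and $s^2$ are therefore bounded. On $C_j$,

$$e^{M_j}/6\le m\le3e^{M_j},\qquad s^2\le4M_j^2/p_j.$$

Hence, for a universal constant $C$,

$$\int_{C_j}\tilde\Psi(m)s^2\,dG\le\frac{C\delta_j}{p_j}\sup_{m\ge e^{M_j}/6}\frac{\tilde\Psi(m)}{\Psi(m)}.$$

Choose $M_j$ so large that this bound and $\delta_je^{-M_j}M_j/p_j$ are both at most $2^{-j}$. Then $\int\tilde\Psi(m)s^2dG<\infty$, and

$$\mathrm{KL}(G\Vert\pi_t^\circ)\le\log\tfrac32-\int g_t\,dG\le2.$$

Now let $T_j\le T<T_{j+1}$. With probability at least $1/2$, all of $I_{j,1},\dots,I_{j,T}$ vanish. On this event, every schedule gives $\pi_{T+1}(C_j)\ge2\delta_j/3$, whereas $G(C_j)\le\delta_j/4$. Pinsker's inequality then gives $L_T\ge\delta_j^2/8$. Therefore $\mathcal E_T\ge\delta_j^2/16\ge r_T$. ∎
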